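\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\llangle}{\langle\!\langle}
\newcommand{\rrangle}{\rangle\!\rangle}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}_V}
\newcommand{\Cc}{\mathrm{C}_c^\infty}

\title{Almost-T-systems: the differential Lanczos recurrence without integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
The differential Lanczos algorithm of Iserles and Webb turns the derivatives of a seed function into an orthonormal system with a tridiagonal, skew-Hermitian differentiation matrix, provided that the inner product permits integration by parts. The Hamiltonian form of a Schr\"odinger operator with a non-constant potential does not permit it. Their computations suggest that the matrix is nonetheless nearly tridiagonal, and they leave the explanation open.

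We determine how much of their theorem survives. For every subcritical, locally square-integrable potential and every $1<p<\infty$, we give a necessary and sufficient condition for the Lanczos recurrence to hold, for all seeds, up to a remainder in the Schatten class $\mathfrak S_p$. For a polynomial potential of degree $2m$ and any complete system, the singular values of the remainder are of exact order $j^{-1/(m+1)}$, and for $m\geq2$ the matrix is never banded. For the Gaussian seed we also find the asymptotics of the individual entries and of the error in the $n$th step of the recurrence.
\end{abstract}

\section{Introduction}

\subsection{Spectral methods and Hamiltonian energy}

The linear Schr\"odinger equation
\[
 \ii\frac{\partial u}{\partial t}=-\frac{\partial^2u}{\partial x^2}+V(x)u,\qquad x\in\RR,
\]
conserves the $\mathrm L_2$ norm of $u$ and also its Hamiltonian energy $\llangle u,u\rrangle$, where
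\begin{equation}\label{form}
 \llangle f,g\rrangle=\int_{-\infty}^\infty\big[f'\,\overline{g'}+Vf\,\overline g\big]\dd x.
\end{equation}
A Galerkin method inherits the invariant in whose inner product it is formulated. Its cost depends on the {\em differentiation matrix\/} $D$ of its basis $\Phi=\{\varphi_n\}_{n\geq0}$, defined by $\varphi_n'=\sum_jD_{j,n}\varphi_j$. The most convenient orthonormal systems are {\em T-systems,\/} for which
\begin{equation}\label{Tsys}
 \varphi_n'=-b_{n-1}\varphi_{n-1}+\ii c_n\varphi_n+b_n\varphi_{n+1},\qquad b_n>0,\quad c_n\in\RR,\quad b_{-1}=0.
\end{equation}
Iserles \& Webb (2019, 2023) described them by Fourier analysis for $\mathrm L_2$ and for Sobolev inner products with constant coefficients.

The main theorem of Iserles \& Webb (2026, Section~3.1) constructs T-systems directly. Suppose that an inner product has the {\em integration-by-parts\/} (IbP) property, which means that differentiation is skew-symmetric in it. Then orthonormalising $\varphi_0,\varphi_0',\varphi_0'',\ldots$ produces a system obeying \eqref{Tsys}, whatever the seed $\varphi_0$.

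The form \eqref{form} has this property only for constant $V$. For other potentials the same construction, now the differential Arnoldi algorithm, gives an {\em H-system,\/} of which it is known only that $D$ is upper Hessenberg. However, in Subsection~4.5 of that paper $D$ is computed for a Gaussian seed and the potentials
\begin{equation}\label{four}
 \ee^{-x^2},\qquad x^4,\qquad 1+x+x^2,\qquad x^4-2x,
\end{equation}
and in each case it appears close to a skew-symmetric tridiagonal matrix. To explain this is posed there as an open problem.

\subsection{Differentiation matrices without integration by parts}

We extend the Lanczos theorem to Hamiltonian forms and solve this problem. Write $D=T+R$, where $T$ is the tridiagonal matrix of \eqref{Tsys}, and let $r_n$ be the error in \eqref{Tsys}, represented by the $n$th column of $R$. There are three results.
\begin{enumerate}
\item To the potential we attach an explicit sequence $\beta$, which measures the oscillation of a quantity that is conserved when $V$ is constant. If $\beta\in\ell_p$, $1<p<\infty$, then $R\in\mathfrak S_p$ for {\em every\/} seed. If $\beta\notin\ell_p$, then {\em no\/} complete H-system has a differentiation matrix within $\mathfrak S_p$ of a skew-Hermitian one (Theorem~\ref{main}). All the potentials \eqref{four} fall on the favourable side for suitable $p$, but $2+\cos x$ and $\cosh x$ do not for any $p$.
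\item For a polynomial of degree $2m$ and a complete system, $R\in\mathfrak S_p$ if and only if $p>m+1$. If $m\geq2$ then $D$ cannot be banded (Theorem~\ref{poly}).
\item For the Gaussian seed and $m\geq2$, the norm of $r_n$ is asymptotic to an explicit multiple of $n^{-(m+1)/(4m)}$. The entries of the $n$th column follow a limiting profile which depends only on $m$ (Theorem~\ref{profile}).
\end{enumerate}

Several ingredients are classical. Short Arnoldi recurrences for finite matrices were characterised by Faber \& Manteuffel (1984), and Beckermann \& Reichel (2008) used the Hessenberg structure as we do in Proposition~\ref{split}, for matrices that are Hermitian up to low rank. Our change of variables is a Liouville transformation, in the form used by Davies \& Harrell (1987). Lemma~\ref{defect} is a variant of known criteria for indefinite forms in one dimension, due to Maz'ya \& Verbitsky (2002) for boundedness and compactness, and to Aleksandrov, Janson, Peller \& Rochberg (2002) and Eckhardt \& Kostenko (2021) for Schatten classes. For polynomial $V$, the Fourier transform relates H-systems to Sobolev orthogonal polynomials, surveyed by Marcell\'an \& Xu (2015). We are not aware of an earlier bound on $R$, or of earlier asymptotics for its entries.

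In Section~2 we express $R$ through the failure of integration by parts and bring that failure to a normal form. Section~3 contains the characterisation, its consequences for polynomials and a number of examples. Section~4 is devoted to the Gaussian seed.

\section{On the failure of integration by parts}

\subsection{The Lanczos recurrence with a remainder}

Let $\varphi_0\in\mathrm C^\infty(\RR)$ have linearly independent derivatives, and set
\[
 \KK_n=\operatorname{span}\{\varphi_0,\ldots,\varphi_0^{(n)}\},\qquad \KK=\bigcup_{n\geq0}\KK_n.
\]
In this subsection $\llangle\cdot,\cdot\rrangle$ is any inner product on $\KK$, linear in its first argument, in which $\varphi_0$ has unit norm. The H-system $\Phi$ is the Gram--Schmidt orthonormalisation of $\varphi_0,\varphi_0',\ldots$\@ Thus $D_{j,n}=\llangle\varphi_n',\varphi_j\rrangle$ vanishes for $j>n+1$. We put $b_n=D_{n+1,n}>0$ and $c_n=\operatorname{Im}D_{n,n}$, and denote by $T$ the skew-Hermitian tridiagonal matrix of \eqref{Tsys} with these coefficients.

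\begin{definition}
The {\em defect\/} of the inner product is the Hermitian form
\[
 \Delta(f,g)=\llangle f',g\rrangle+\llangle f,g'\rrangle.
\]
Its matrix is $E=D+D^*$, that is, $E_{j,n}=\Delta(\varphi_n,\varphi_j)$.
\end{definition}

For a bounded operator $Z$ let $s_j(Z)=\inf\{\|Z-Z'\|:\operatorname{rank}Z'<j\}$. These are the singular values if $Z$ is compact, and $s_{i+j-1}(Z_1+Z_2)\leq s_i(Z_1)+s_j(Z_2)$. The Schatten norm $\|Z\|_{\mathfrak S_p}$ is the $\ell_p$ norm of $\{s_j(Z)\}$. We use two facts about the map $\mathcal P$ that retains the strictly upper triangular part of a matrix:
\begin{align}
 \|\mathcal PZ\|_{\mathfrak S_p}&\leq C_p\|Z\|_{\mathfrak S_p},&&1<p<\infty,\label{macaev}\\
 \|\mathcal PZ\|&\leq C\log N\,\|Z\|,&&Z\in\mathbb C^{N\times N},\quad N\geq2.\label{kp}
\end{align}
The first is Matsaev's theorem (Gohberg \& Krein 1970, Chapter~III; see also Aleksandrov et al.\ 2002, Lemma~2.6). The second is due to Kwapie\'n \& Pe\l czy\'nski (1970). Retaining the diagonal is a contraction in all these norms.

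\begin{proposition}\label{split}
For every $n\geq0$,
\begin{equation}\label{rec}
 \varphi_n'=-b_{n-1}\varphi_{n-1}+\ii c_n\varphi_n+b_n\varphi_{n+1}+r_n,\qquad
 r_n=\tfrac12E_{n,n}\varphi_n+\sum_{j<n}E_{j,n}\varphi_j.
\end{equation}
Let $R=D-T$ and $1<p<\infty$.
\begin{enumerate}[(i)]
\item $\|R\|_{\mathfrak S_p}\leq C_p\|E\|_{\mathfrak S_p}$.
\item If $s_j(E)\leq j^{-1/p}$ for all $j$, then $s_j(R)\leq C_pj^{-1/p}$ for all $j$.
\item If $S$ is a skew-Hermitian matrix and $D-S$ is bounded, then $E$ is bounded and $s_{2j-1}(E)\leq2s_j(D-S)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $j<n$ we have $D_{j,n}=E_{j,n}-\overline{D_{n,j}}$, where $D_{n,j}$ equals $b_{n-1}$ if $j=n-1$ and zero otherwise. Also $\operatorname{Re}D_{n,n}=E_{n,n}/2$. This gives \eqref{rec} and $R=\mathcal PE+\frac12\operatorname{diag}E$, so (i) follows from \eqref{macaev}.

For (ii) fix $1<p_1<p<p_2<\infty$ and write $E=E_1+E_2$, where $E_1$ carries the $j$ largest singular values and $E_2$ the rest. Then $\|E_i\|_{\mathfrak S_{p_i}}\leq Cj^{1/p_i-1/p}$. Apply \eqref{macaev} to each part and use $s_j(Z)\leq j^{-1/q}\|Z\|_{\mathfrak S_q}$ to obtain $s_{2j-1}(R)\leq Cj^{-1/p}$. Finally, (iii) follows from $E=(D-S)+(D-S)^*$.
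\end{proof}

The case $\Delta=0$ is the theorem of Iserles and Webb. Our task is to measure $\Delta$ for the form \eqref{form}.

\subsection{Hamiltonian forms {\em via\/} the Liouville transformation}

\begin{definition}
A real potential $V\in\mathrm L_{2,\mathrm{loc}}(\RR)$ is {\em admissible\/} if $-u''+Vu=0$ has two linearly independent solutions that are positive on $\RR$.
\end{definition}

Such potentials are also called subcritical. They may change sign and need not be continuous. Every $V\geq0$ with $V\not\equiv0$ is admissible: the solutions with $u(a)=1$, $u'(a)=0$ are positive by convexity, and they cannot all be proportional as $a$ varies.

The nonnegative solutions form a closed sector in the plane of real solutions, and its nonzero elements are positive. Let $u_+$ and $u_-$ span its two edges, labelled and scaled so that $u_+u_-'-u_+'u_-=1$ and $u_+(0)=u_-(0)$. The ratio $u_-/u_+$ increases. Its infimum is zero and its supremum is infinite, since otherwise $u_--cu_+$ or $u_+-cu_-$ would be nonnegative for some $c>0$. Therefore
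\begin{equation}\label{tQ}
 t=\tfrac12\log\frac{u_-}{u_+}
\end{equation}
is a new coordinate on $\RR$. Put $y=\sqrt{2u_+u_-}$, so that $\dd t/\dd x=y^{-2}$, and
\[
 Q=Vu_+u_--u_+'u_-'.
\]
If $V$ is a positive constant then $Q\equiv\sqrt V$. More generally, for locally absolutely continuous $V$,
\begin{equation}\label{Qt}
 \frac{\dd Q}{\dd x}=V'u_+u_-,\qquad \frac{\dd Q}{\dd t}=2(u_+u_-)^2V'.
\end{equation}

\begin{lemma}\label{liouville}
Write $f,g\in\Cc(\RR)$ as $f(x)=y(x)F(t)$ and $g(x)=y(x)G(t)$. Then
\begin{equation}\label{normal}
 \llangle f,g\rrangle=\int_{-\infty}^\infty\big[F'\overline{G'}+F\overline G\big]\dd t,\qquad
 \Delta(f,g)=2\int_{-\infty}^\infty Q\,(F\overline G)'\dd t.
\end{equation}
\end{lemma}

\begin{proof}
Substituting $u_-=y\ee^t/\sqrt2$ in the differential equation gives $Vy-y''=y^{-3}$. Integration by parts now yields
\[
 \llangle f,g\rrangle=\int\big[y^2F_x\overline{G_x}+y(Vy-y'')F\overline G\big]\dd x,
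\]
which is the first identity. Next, $\Delta(f,g)=\int V(f\overline g)'\dd x$ and $f\overline g=2u_+u_-F\overline G$. Since $V(u_+u_-)'=(u_+'u_-')'$, another integration by parts gives the second.
\end{proof}

Thus \eqref{form} is an inner product on $\Cc$, and its completion is the {\em energy space\/} $\HH=\{yF(t):F\in\mathrm H^1(\RR)\}$, with norm $\|\cdot\|_V$. Convergence in $\HH$ implies locally uniform convergence. Every $f$ with $\int[|f'|^2+|V||f|^2]\dd x<\infty$ lies in $\HH$, with norm given by \eqref{form}. To see this, multiply $f$ by a dilated cutoff and use $|f(x)|^2=o(|x|)$.

From now on a {\em seed\/} is a smooth function $\varphi_0$ of unit norm whose derivatives are linearly independent and all lie in $\HH$. It is {\em complete\/} if $\KK$ is dense in $\HH$.

\begin{definition}
Regard $Q$ as a function of $t$. For $j\in\mathbb Z$ let $J_j=(j-1,j+1)$ and let $q_j$ be the mean of $Q$ over $J_j$. The {\em oscillation sequence\/} $\beta=\{\beta_j\}_{j\in\mathbb Z}$ of $V$ is
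\[
 \beta_j=\bigg(\int_{J_j}|Q-q_j|^2\dd t\bigg)^{1/2}.
\]
\end{definition}

For bounded $\beta$ we write $\beta_1^*\geq\beta_2^*\geq\cdots$ for the non-increasing rearrangement of $\beta$, that is, $\beta_j^*=s_j(\operatorname{diag}\beta)$. Likewise, $\beta^\dagger$ is the rearrangement of the array $\{\beta_j/k\}_{j\in\mathbb Z,\,k\geq1}$.

\subsection{The defect operator}

\begin{lemma}\label{defect}
If $\beta$ is bounded, there is a bounded self-adjoint operator $K$ on $\HH$ such that $\Delta(f,g)=\llangle Kf,g\rrangle$ for $f,g\in\Cc$. With absolute constants,
\begin{equation}\label{sK}
 \beta^*_{4j-3}\leq Cs_j(K),\qquad s_{2j-1}(K)\leq C\beta_j^\dagger,\qquad j\geq1.
\end{equation}
If $\beta$ is unbounded, then $|\Delta(f,f)|/\|f\|_V^2$ is unbounded on every subspace of finite codimension in $\Cc$.
\end{lemma}

\begin{proof}
We work in the variable $t$. Since $Q$ is locally square integrable, \eqref{normal} extends $\Delta$ to compactly supported functions in $\mathrm H^1$, continuously on each fixed support.

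{\em Upper bound.\/} Let $\chi_j$ be the hat function supported on $J_j$, so that $\sum\chi_j=1$. Then
\[
 \int Q(F\overline G)'\dd t=\sum_j\int_{J_j}(Q-q_j)(\chi_jF\overline G)'\dd t.
\]
Define maps $B,M:\mathrm H^1(\RR)\to\bigoplus_j\mathrm L_2(J_j)$ by
\[
 (BF)_j=\chi_jF'+\tfrac12\chi_j'F,\qquad (MF)_j=(Q-q_j)F.
\]
The last identity says that $\Delta$ is the form of $K=2(B^*M+M^*B)$. The norm of $B$ is bounded by an absolute constant. The map $M$ is the bounded restriction map $\mathrm H^1(\RR)\to\bigoplus\mathrm H^1(J_j)$, followed by the direct sum of the multiplications $M_j:\mathrm H^1(J_j)\to\mathrm L_2(J_j)$ by $Q-q_j$. Clearly $\|M_j\|\leq C\beta_j$.

Following Birman \& Solomyak (1967), divide $J_j$ into at most $2k-1$ intervals, each of length at most $2/k$ and each contributing at most $\beta_j^2/k$ to $\int|Q-q_j|^2$. If $F$ vanishes at their left endpoints, then $\|M_jF\|^2\leq2\beta_j^2k^{-2}\int_{J_j}|F'|^2$. Hence $s_k(M_j)\leq C\beta_j/k$ for all $k$. Consequently $s_j(M)\leq C\beta_j^\dagger$, and the second inequality in \eqref{sK} follows.

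{\em Lower bound.\/} Let $F_j$ vanish outside $J_j$ and satisfy $F_j'=(Q-q_j)/\beta_j$ in $J_j$, with $F_j=0$ if $\beta_j=0$. This is possible because $Q-q_j$ has mean zero. Let $G_j$ be the trapezoidal function equal to $1$ on $J_j$ and supported on $[j-2,j+2]$. The $\mathrm H^1$ norms of these functions are uniformly bounded, and $\Delta(F_j,G_j)=2\beta_j$.

Restrict $j$ to a residue class modulo $4$. Functions with different indices then have supports with disjoint interiors, so they are orthogonal for both forms in \eqref{normal}. The corresponding part of $\operatorname{diag}\beta$ is therefore of the form $Z_1^*KZ_2$ with $\|Z_1\|,\|Z_2\|\leq C$. Adding the four parts proves the first inequality in \eqref{sK}.

{\em Unbounded $\beta$.\/} By polarisation, one of the functions $H_j=F_j\pm G_j$ satisfies $|\Delta(H_j,H_j)|\geq c\beta_j\|H_j\|_{\mathrm H^1}^2$. Given $\lambda>0$, we can approximate infinitely many of them to obtain functions $f_i\in\Cc$ with disjoint supports, such that $|\Delta(f_i,f_i)|>\lambda\|f_i\|_V^2$ and all the numbers $\Delta(f_i,f_i)$ have one sign. The inequality persists for every nonzero element of their span, and this span meets every subspace of finite codimension nontrivially.
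\end{proof}

Seeds need not have compact support, so we must exclude boundary terms at infinity. We must also show that complete seeds exist.

\begin{lemma}\label{core}
Let $\beta$ be bounded. Then $\Delta(f,g)=\llangle Kf,g\rrangle$ for all smooth $f,g$ with $f,f',g,g'\in\HH$. Moreover, a multiple of $\ee^{-x^2/2}$ is a complete seed.
\end{lemma}

\begin{proof}
Write $f_s=f(\cdot+s)$. For $f\in\Cc$ we have $\frac{\mathrm d}{\mathrm ds}\|f_s\|_V^2=\Delta(f_s,f_s)$, whence
\begin{equation}\label{group}
 \|f_s\|_V\leq\ee^{\|K\||s|/2}\|f\|_V.
\end{equation}
Translations therefore form a strongly continuous group on $\HH$. The subspace $\Cc$ is dense, invariant and contained in the domain of the generator, so it is a core (Engel \& Nagel 2000, Proposition~II.1.7). If $f$ is smooth and $f,f'\in\HH$, then $f_s-f=\int_0^s(f')_r\dd r$ holds pointwise, hence in $\HH$. Thus $f$ is in the domain of the generator, which maps it to $f'$. It follows that there are $f^{[k]}\in\Cc$ with $f^{[k]}\to f$ and $(f^{[k]})'\to f'$ in $\HH$. This proves the first statement.

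Fix $a>\|K\|/2$. A smooth partition of unity by integer translates of one function, combined with \eqref{group}, shows that a smooth $f$ belongs to $\HH$ whenever the right-hand side of
\[
 \|f\|_V\leq C\sup_x\ee^{a|x|}\big(|f(x)|+|f'(x)|\big)
\]
is finite, and that this inequality then holds. So the Gaussian is a seed, and $\KK$ consists of its polynomial multiples. Expanding $\ee^{\ii\xi x}$ in its Taylor series shows that $\ee^{\ii\xi x-x^2/2}$ lies in the closure of $\KK$ for every real $\xi$. This function depends continuously on $\xi$ in $\HH$ and has norm $O(1+|\xi|)$. For $f\in\Cc$, Fourier inversion of $f\ee^{x^2/2}$ now represents $f$ as a norm-convergent integral of elements of the closure of $\KK$.
\end{proof}

\section{Almost-T-systems}

\subsection{A necessary and sufficient condition}

We can now prove the main result. Its constants depend on neither the potential nor the seed.

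\begin{theorem}\label{main}
Let $V$ be admissible, with oscillation sequence $\beta$, and let $1<p<\infty$.
\begin{enumerate}[(i)]
\item For every seed, the remainder in \eqref{rec} satisfies
\[
 \sup_n\|r_n\|_V\leq C\|\beta\|_{\ell_\infty},\qquad \|R\|_{\mathfrak S_p}\leq C_p\|\beta\|_{\ell_p}.
\]
If $\beta_j\to0$ as $|j|\to\infty$, then $\|r_n\|_V\to0$.
\item Let the seed be complete and let $S$ be any skew-Hermitian matrix, tridiagonal or not, such that $D-S$ is bounded. Then $\beta$ is bounded and
\[
 \beta^*_{8j-7}\leq Cs_j(D-S),\qquad j\geq1.
\]
\end{enumerate}
Consequently, the following statements are equivalent:
\begin{enumerate}[(a)]
\item $\beta\in\ell_p$;
\item complete seeds exist, and $D-T\in\mathfrak S_p$ for every seed;
\item for some complete seed, $D$ differs from a skew-Hermitian matrix by an element of $\mathfrak S_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume that $\beta$ is bounded. By Lemma~\ref{core}, $E$ is the matrix of the compression of $K$ to the closure of $\KK$. Hence $s_j(E)\leq s_j(K)$, and $\|r_n\|_V\leq\|K\varphi_n\|_V$ by \eqref{rec}. Since $\|\beta^\dagger\|_{\ell_p}^p=\|\beta\|_{\ell_p}^p\sum_{k\geq1}k^{-p}$, both inequalities follow from \eqref{sK} and Proposition~\ref{split}(i). If $\beta_j\to0$ then $K$ is compact, so $K\varphi_n\to0$.

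(ii) The matrix $E$ is bounded by Proposition~\ref{split}(iii), so that
\begin{equation}\label{onK}
 |\Delta(f,f)|\leq\|E\|\,\|f\|_V^2,\qquad f\in\KK.
\end{equation}
We cannot simply pass to $\Cc$ by density, because $\Delta$ involves $f'$ and $\KK$ need not be dense in the graph norm of differentiation. We show instead that at most two dimensions are lost.

Fix $\lambda>\|E\|/2$. By \eqref{onK},
\begin{equation}\label{coercive}
 \|f'-\lambda f\|_V\geq\big(\lambda-\tfrac12\|E\|\big)\|f\|_V,\qquad f\in\KK.
\end{equation}
Let $\mathcal Y$ be the closure of $\{f'-\lambda f:f\in\KK\}$. The closed subspace $\mathcal Y+\mathbb C\varphi_0$ contains $\KK$, so by completeness $\mathcal Y$ has codimension at most one.

Suppose that $f\in\Cc$ and $f'-\lambda f\in\mathcal Y$. Choose $g_k\in\KK$ with $g_k'-\lambda g_k\to f'-\lambda f$. By \eqref{coercive}, $g_k$ converges to a limit $g$, which is independent of the chosen sequence and linear in $f$. The derivatives $g_k'$ converge as well. Both limits are locally uniform, so $g\in\mathrm C^1$ and $(g-f)'=\lambda(g-f)$. If in addition $g(0)=f(0)$, then $g=f$. In that case $g_k\to f$ and $g_k'\to f'$ in $\HH$, and \eqref{onK} holds for $f$.

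We have imposed at most two linear conditions on $f$. By Lemma~\ref{defect}, $\beta$ is bounded. By Lemma~\ref{core} and completeness, $E$ is then the matrix of $K$ in an orthonormal basis, and
\[
 \beta^*_{8j-7}\leq Cs_{2j-1}(E)\leq2Cs_j(D-S).
\]

Finally, (a) implies (b) by (i) and Lemma~\ref{core}, (b) implies (c) with $S=T$, and (c) implies (a) by (ii).
\end{proof}

In particular, $T$ is the best skew-Hermitian approximation to $D$ in $\mathfrak S_p$, up to a factor that depends only on $p$. A complete H-system is a T-system only if $\beta=0$. In that case $\int V(f\overline g)'\dd x=0$ for all $f,g\in\Cc$, and $V$ is constant.

\subsection{Polynomial potentials}

To compute $\beta$ we use the Liouville--Green approximation (Olver 1974, Chapter~6). Suppose that, for large $|x|$, $V$ is positive and $\mathrm C^2$, and that $V^{-1/4}(V^{-1/4})''$ is integrable at both ends of the line while $V^{1/2}$ is integrable at neither. Then at each end there are solutions asymptotic to $V^{-1/4}\exp(\pm\int V^{1/2})$. By \eqref{tQ}, one of $u_\pm$ is recessive there and the other dominant. So $u_+u_-\asymp V^{-1/2}$, and by \eqref{Qt}
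\begin{equation}\label{LG}
 \frac{\dd t}{\dd x}\asymp V^{1/2},\qquad \Big|\frac{\dd Q}{\dd t}\Big|\asymp\frac{|V'|}{V},\qquad |x|\gg1.
\end{equation}

Let $V$ be an admissible polynomial of degree $2m\geq2$, with leading coefficient $\kappa>0$. Constants may now depend on $V$. Since $\|f\|_V$ controls $f$ on compact sets and $V\asymp x^{2m}$ at infinity,
\begin{equation}\label{equiv}
 \|f\|_V^2\asymp\int_{-\infty}^\infty\big[|f'|^2+(1+x^{2m})|f|^2\big]\dd x.
\end{equation}

\begin{theorem}\label{poly}
Let $V$ be an admissible polynomial of degree $2m\geq2$.
\begin{enumerate}[(i)]
\item For every seed, $\|r_n\|_V\to0$ and $s_j(R)\leq Cj^{-1/(m+1)}$. For every complete seed and every skew-Hermitian $S$ with $D-S$ bounded, $s_j(D-S)\geq cj^{-1/(m+1)}$. The constants $C,c>0$ depend only on $V$.
\item If $m\geq2$ and the seed is complete, then some row of $D$ has infinitely many nonzero entries.
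\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{LG}, $|t|\asymp|x|^{m+1}$ and $|\dd Q/\dd t|\asymp|t|^{-1/(m+1)}$ for large $|t|$, and $Q$ is monotone near each end. Hence $\beta_j\asymp|j|^{-1/(m+1)}$ for large $|j|$, and $\beta_j^*\asymp j^{-1/(m+1)}$. The number of pairs $(j,k)$ with $\beta_j/k>s$ is at most $C\sum_k(ks)^{-m-1}\leq Cs^{-m-1}$. Therefore $\beta_j^\dagger\leq Cj^{-1/(m+1)}$. Now apply \eqref{sK}, Proposition~\ref{split}(ii) and Theorem~\ref{main}.

(ii) Suppose not. Then $D$ belongs to the algebra of matrices with finitely many nonzero entries in each row and column. Let $W^{(k)}_{j,n}=\int V^{(k)}\varphi_n\overline{\varphi_j}\dd x$. Integration by parts, which is justified by \eqref{equiv}, gives
\[
 W^{(1)}=-E,\qquad W^{(k+1)}=-W^{(k)}D-D^*W^{(k)}.
\]
So $W^{(2m)}$ lies in this algebra, and it is a nonzero multiple of the $\mathrm L_2$ Gram matrix of $\Phi$. Denote the $\mathrm L_2$ inner product by $\langle\cdot,\cdot\rangle$. For $g\in\KK$ the sum $f=\sum_j\langle g,\varphi_j\rangle\varphi_j$ is then finite. By completeness, $\llangle f,h\rrangle=\langle g,h\rangle$ for all $h\in\HH$, that is, $-f''+Vf=g$.

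Let $\phi$ be the Fourier transform of $\varphi_0$. We have shown that for each polynomial $q$ there is a polynomial $P_q$ such that
\begin{equation}\label{fourier}
 \big[\xi^2+V(\ii\partial_\xi)\big](P_q\phi)=q\phi.
\end{equation}
By \eqref{equiv}, $\HH$ embeds continuously in $\mathrm L_1$. Hence $\phi$ is continuous and decays faster than any power. It has no zeros, since otherwise evaluation of the Fourier transform at a zero would be a nontrivial continuous functional annihilating $\KK$.

For $q=1$, \eqref{fourier} is a linear differential equation for $P_1\phi$, with smooth coefficients beyond the zeros of $P_1$. So $\phi$ is smooth on a half-line $(\xi_0,\infty)$. On this half-line set $\mu=\phi'/\phi$ and
\[
 \mathcal L=\xi^2+V\big(\ii(\partial_\xi+\mu)\big)=\sum_{k=0}^{2m}a_k(\xi)\partial_\xi^k,
\]
so that $\mathcal LP_q=q$. The choices $q=1,\xi,\ldots,\xi^{2m}$ give linearly independent polynomials $P_q$, whose Wronskian is a nonzero polynomial. By Cramer's rule all the $a_k$ are rational. Since $a_{2m-1}=2m(-1)^m\kappa\mu+\mathrm{const}$, the function $\mu$ is rational too.

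The decay of $\phi$ rules out $\mu=O(1/\xi)$. Thus $\mu\sim\mu_0\xi^d$ with $\mu_0\neq0$ and an integer $d\geq0$, and $(\partial_\xi+\mu)^kP_1\sim\mu^kP_1$ as $\xi\to\infty$. If $d=0$ then $\mathcal LP_1\sim\xi^2P_1$. If $d\geq1$ then $2md>2$ and $\mathcal LP_1\sim\kappa(\ii\mu)^{2m}P_1$. Either conclusion contradicts $\mathcal LP_1=1$.
\end{proof}

Part (ii) fails for $m=1$. Rescaled Hermite functions are an H-system for $V=x^2$ with a tridiagonal $D$ (Iserles \& Webb 2026, Subsection~4.2).

\subsection{Examples}

\subsubsection{Example 1: The polynomials in \eqref{four}}

The potentials $1+x+x^2$ and $x^4$ are nonnegative, hence admissible. For $V=x^4-2x$ and $s=2^{1/3}$, expansion and integration by parts give
\[
 \llangle f,f\rrangle=\int_{-\infty}^\infty\Big[\big|f'+(sx-s^{-1})f\big|^2+(x^2-s^{-1})^2|f|^2\Big]\dd x.
\]
The solutions recessive at $+\infty$ and at $-\infty$ have no zeros and are independent, since otherwise one of them, truncated at a zero if necessary, would have zero energy. So this potential is admissible as well. For any complete seed, $R\in\mathfrak S_p$ precisely when $p>2$ in the quadratic case, and precisely when $p>3$ in the two quartic cases.

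\subsubsection{Example 2: A decaying potential}

For $V=\ee^{-x^2}$ all solutions of $u''=Vu$ grow at most linearly. By \eqref{Qt}, $Q$ has finite total variation, so $\beta\in\ell_1$. Therefore $R\in\mathfrak S_p$ for every $p>1$ and every seed. In particular, $\sum_n\|r_n\|_V^2<\infty$.

\subsubsection{Example 3: Potentials without almost-T-systems}

For $V=\cosh x$, \eqref{LG} gives $\beta_j\asymp1$. For $V=2+\cos x$, translation by $2\pi$ preserves both $\llangle\cdot,\cdot\rrangle$ and the nonzero form $\Delta$, so $K$ is not compact and $\beta_j\not\to0$. In neither case can the differentiation matrix of a complete H-system be a compact perturbation of a skew-Hermitian matrix. For $V=\ee^{x^2}$ the sequence $\beta$ is unbounded by \eqref{LG}, and even a bounded perturbation is impossible.

\section{The Gaussian seed}

\subsection{Freezing the coefficients}

Let $V$ again be an admissible polynomial of degree $2m\geq2$ with leading coefficient $\kappa$, and let $\varphi_0$ be a positive multiple of $\ee^{-x^2/2}$. Then $\KK_n$ is spanned by the $\mathrm L_2$-orthonormal Hermite functions $h_0,\ldots,h_n$. We choose their signs so that $h_j$ is a positive multiple of $\varphi_0^{(j)}$ modulo $\KK_{j-1}$. With $X$ denoting multiplication by $x$,
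\[
 Xh_j=-\sqrt{\tfrac j2}\,h_{j-1}-\sqrt{\tfrac{j+1}2}\,h_{j+1},\qquad -h_j''+x^2h_j=(2j+1)h_j.
\]
In the spirit of Kac, Murdock \& Szeg\H o (1953), we replace these slowly varying matrices near $j=n$ by Toeplitz matrices. The resulting symbol is badly conditioned for $m\geq2$, so the error has to be measured in the energy norm.

For large $n$ set
\[
 A=\sqrt{2n},\qquad \rho=\Big(\frac{2n}\kappa\Big)^{1/(2m)},\qquad \varepsilon=\frac\rho A,\qquad
 N=\Big\lceil\frac{\log^2n}\varepsilon\Big\rceil,\qquad \delta=\frac Nn\asymp\frac{\log^2n}{A\rho},
\]
and define
\[
 P(x)=2n-x^2+V(x),\qquad \sigma(\theta)=P(-A\cos\theta),\qquad \tau(\theta)=-V'(-A\cos\theta).
\]
To $f=\sum_{k=0}^nf_kh_{n-k}\in\KK_n$ we associate $f^\sharp=\sum_kf_kz^k$, where $z=\ee^{\ii\theta}$. We write $[F,G]=(2\pi)^{-1}\int_{-\pi}^\pi F\overline G\dd\theta$.

\begin{lemma}\label{frozen}
Let $f\in\KK_n$ and $g\in\operatorname{span}\{h_{n-2N},\ldots,h_n\}$. Then
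\[
 \big|\llangle g,f\rrangle-[\sigma g^\sharp,f^\sharp]\big|+\big|\Delta(g,f)-[\tau g^\sharp,f^\sharp]\big|\leq C\delta\|g\|_V\|f\|_V.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the $\mathrm L_2$ projection onto the $h_j$ with $j\geq n/2$. We first claim that
\begin{equation}\label{local}
 \|\Pi X^af\|_{\mathrm L_2}\leq C\rho^{a-m}\|f\|_V,\qquad 0\leq a\leq m,\quad f\in\KK.
\end{equation}
Take $\chi\in\Cc$ equal to $1$ on $[-1,1]$ and put $f_1=\chi(x/\rho)x^af$. Then $\|x^af-f_1\|_{\mathrm L_2}\leq C\rho^{a-m}\|x^mf\|_{\mathrm L_2}$, while
\[
 n\|\Pi f_1\|_{\mathrm L_2}^2\leq\|f_1'\|_{\mathrm L_2}^2+\|xf_1\|_{\mathrm L_2}^2\leq C\rho^{2a}\|f\|_V^2.
\]
Since $n\asymp\rho^{2m}$, \eqref{local} follows from \eqref{equiv}.

Say that a banded matrix $Z$, independent of $n$, has {\em order\/} $s$ if $Zh_j=\sum_\nu z_\nu(j)h_{j+\nu}$ for large $j$, where the $z_\nu$ are smooth and $z_\nu^{(l)}(j)=O(j^{s-l})$ for all $l$. Orders add under multiplication, and the order of a commutator is one less than that of the product. Since $X$ has order $\frac12$, taking a commutator with $X$ lowers the order by $\frac12$.

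Let $\Lambda h_j=j^{-1/2}h_j$ and $Yh_j=-(h_{j-1}+h_{j+1})/\sqrt2$. Then $Y-\Lambda X$ has order $-1$. Induction on $r$, moving each factor $X$ to the right, gives
\[
 Y^r=\Lambda^rX^r+\sum_{s<r}\tilde Z_sX^s
\]
on $h_j$ for large $j$, with $\tilde Z_s$ of order $-(r+1)/2$. Now move half of the factors $X$ back to the left, working downwards from the highest power. Each commutator that arises has order at most $-(r+1)/2$ and is accompanied by fewer factors $X$. Hence
\begin{equation}\label{balanced}
 (\sqrt n\,Y)^r-X^r=X^{\lfloor r/2\rfloor}(n^{r/2}\Lambda^r-I)X^{\lceil r/2\rceil}
 +n^{r/2}\sum_{s<r}X^{\lfloor s/2\rfloor}Z_sX^{\lceil s/2\rceil},
\end{equation}
where each $Z_s$ has order $-(r+1)/2$.

On the span of the $h_j$ with $j=n+O(N)$, the $\mathrm L_2$ operator norms of $n^{r/2}\Lambda^r-I$ and $n^{r/2}Z_s$ are $O(\delta)$ and $O(A^{-1})$ respectively. Let $r\leq2m$, apply \eqref{balanced} to $g$ and take the $\mathrm L_2$ inner product with $f$, transferring the left factors $X$ to $f$. Two uses of \eqref{local} give
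\[
 \big|\langle[(\sqrt n\,Y)^r-X^r]g,f\rangle\big|\leq C\big(\delta\rho^{r-2m}+A^{-1}\rho^{r-1-2m}\big)\|g\|_V\|f\|_V\leq C\delta\|g\|_V\|f\|_V.
\]
Similarly, replacing the eigenvalues $2j+1$ of $-\partial_x^2+x^2$ by $2n$ changes $\llangle g,f\rrangle$ by at most $CN\rho^{-2m}\|g\|_V\|f\|_V\leq C\delta\|g\|_V\|f\|_V$. It remains to note that $\sqrt n\,Y$ acts on $g^\sharp$ as multiplication by $-A\cos\theta$, and that $\Delta(g,f)=-\langle V'(X)g,f\rangle$.
\end{proof}

\subsection{The entries of the differentiation matrix}

For real $|x|\leq A$ and large $n$ we have $P(x)\asymp(\rho+|x|)^{2m}$, including when $m=1$. A complex displacement of $x$ by at most $c\rho$ changes $P(x)$ by at most $Cc(\rho+|x|)^{2m}$. So there is $c>0$ such that
\begin{equation}\label{strip}
 |\sigma(\theta)|\geq cn,\qquad |\operatorname{Im}\theta|\leq c\varepsilon.
\end{equation}
Let $\alpha_k=[\tau/\sigma,z^k]$ be the Fourier coefficients of $\tau/\sigma$. They depend on $n$.

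\begin{theorem}\label{entries}
As $n\to\infty$,
\[
 \bigg(\sum_{k=0}^n|E_{n-k,n}-\alpha_k|^2\bigg)^{1/2}=O\big(n^{-(m+1)/(2m)}\log^3n\big).
\]
\end{theorem}

\begin{proof}
Call a quantity {\em negligible\/} if it decays faster than every power of $n$. By \eqref{strip} and $\varepsilon N\geq\log^2n$, the sum $\sum_{k>N}|\alpha_k|$ is negligible.

By the Fej\'er--Riesz theorem, $\sigma=\gamma(z)\gamma(1/z)$, where $\gamma$ is a real polynomial without zeros in $|z|\leq1$ and $\gamma(0)>0$. In this disc $|\gamma|\leq Cn^{m/2}$. The identity $1/\gamma(z)=\gamma(1/z)/\sigma$ and \eqref{strip} show that $1/\gamma=\sum v_kz^k$ is analytic for $|z|\leq\ee^{c\varepsilon}$, and that $|v_k|\leq Cn^{m/2}\ee^{-c\varepsilon k}$. Put $v=\sum_{k\leq N}v_kz^k$. Then $v-1/\gamma$ is negligible on the unit circle.

Identify $a\in\mathbb C^{N+1}$ with the polynomial $\sum_{k=0}^Na_kz^k$, and let $e_0,\ldots,e_N$ be the coordinate vectors. Define two maps into $(\KK_n,\|\cdot\|_V)$ by
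\[
 (\Psi a)^\sharp=av,\qquad \Theta a=\sum_{k=0}^Na_k\varphi_{n-k}.
\]
The map $\Theta$ is an isometry onto the orthogonal complement of $\KK_{n-N-1}$. We show that $\Psi$ is close to it.

Since $\sigma|v|^2-1$ is negligible, Lemma~\ref{frozen} gives $\Psi^*\Psi=I+O(\delta)$ in operator norm. If $f\in\KK_{n-N-1}$, then $f^\sharp$ contains only powers $z^k$ with $k>N$. On the other hand, $\sigma av$ differs negligibly from $a(z)\gamma(1/z)$, which contains only powers $k\leq N$. By Lemma~\ref{frozen} and \eqref{equiv}, $|\llangle\Psi a,f\rrangle|\leq C\delta\|a\|\,\|f\|_V$. Therefore, with $U=\Theta^*\Psi$,
\[
 \Psi=\Theta U+O(\delta),\qquad U^*U=I+O(\delta).
\]
Because $\Psi e_k=v_0h_{n-k}$ modulo $\KK_{n-k-1}$ and $v_0>0$, the matrix $U$ is lower triangular with a positive diagonal.

We now use a standard perturbation argument for Cholesky factors (cf.\ Drma\v c, Omladi\v c \& Veseli\'c 1994). We have
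\[
 U-(U^*)^{-1}=(U^*)^{-1}(U^*U-I)=O(\delta),
\]
and $(U^*)^{-1}$ is upper triangular. By \eqref{kp}, the strictly lower part of $U$ is $O(\delta\log n)$. On the diagonal, $U_{k,k}-1/U_{k,k}=O(\delta)$. Hence $U=I+O(\delta\log n)$ and
\begin{equation}\label{close}
 \Psi=\Theta+O(\delta\log n).
\end{equation}

Let $f=\Theta a+f_1$ be a unit vector in $\KK_n$, with $f_1\in\KK_{n-N-1}$. The form $\Delta$ is bounded, so \eqref{close} and Lemma~\ref{frozen} give
\[
 \Delta(\varphi_n,f)=\Delta(\Psi e_0,\Psi a+f_1)+O(\delta\log n)=[\tau v,\,av+f_1^\sharp]+O(\delta\log n).
\]
The coefficients of $\tau v$ of index exceeding $N$ involve only $v_k$ with $k>N-2m$, so $[\tau v,f_1^\sharp]$ is negligible. So is $\tau|v|^2-\tau/\sigma$. Consequently
\[
 \Delta(\varphi_n,f)=\sum_{k=0}^N\alpha_k\overline{a_k}+O(\delta\log n)
\]
uniformly in $f$. The theorem follows by duality, since $\delta\log n\asymp n^{-(m+1)/(2m)}\log^3n$.
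\end{proof}

For $V=1+x+x^2$ we have $\tau/\sigma=2A^{-1}\cos\theta+O(n^{-1})$. Hence $r_n=(2n)^{-1/2}\varphi_{n-1}+O(n^{-1}\log^3n)$ in the energy norm. For $m\geq2$ the picture is different, because $\varepsilon\to0$ and the remainder spreads over many diagonals. Define
\[
 \Omega_m(s)=\sum_{l=1}^m\ee^{-\zeta_ls},\qquad \zeta_l=-\ii\exp\frac{\ii\pi(2l-1)}{2m}.
\]
The $\zeta_l$ have positive real parts and their set is closed under conjugation. So $\Omega_m$ is real and decays exponentially.

\begin{theorem}\label{profile}
Let $m\geq2$ and $\varepsilon=\kappa^{-1/(2m)}(2n)^{-(m-1)/(2m)}$. As $n\to\infty$,
\begin{enumerate}[(i)]
\item uniformly in $0\leq k\leq n$,
\[
 E_{n-k,n}=\sqrt{\frac2n}\,\Big[\sin\frac{\pi k}2\;\Omega_m(\varepsilon k)+O\big(n^{-1/(2m)}\log^3n\big)\Big],
\]
and this is the entry $D_{n-k,n}$ whenever $k\geq2$;
\item $\displaystyle\|r_n\|_V^2\sim\frac{(2m-1)\,\kappa^{1/(2m)}}{\sin(\pi/(2m))}\,(2n)^{-(m+1)/(2m)}$;
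\item $b_n^2=\frac12(n+m+1)+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The polynomial $P(\rho x)/(2n)$ equals $1+x^{2m}$ up to $O(1/\rho)$ in each coefficient. Hence the zeros of $P$ are simple, and they are $x_l=\ii\rho\zeta_l+O(1)$, $1\leq l\leq m$, together with their conjugates. The residues of $V'/P$ at the $x_l$ are $\lambda_l=V'(x_l)/(V'(x_l)-2x_l)=1+O(1/\rho)$.

Write $x_l=\ii A\sinh w_l$. Since $\varepsilon=O(1/\rho)$, we may take $w_l=\varepsilon\zeta_l(1+O(1/\rho))$. For $k\geq0$, the $k$th Fourier coefficient of $(x_l+A\cos\theta)^{-1}$ is $\ii^{k-1}\ee^{-kw_l}/(A\cosh w_l)$. Partial fractions therefore give
\begin{equation}\label{alpha}
 \alpha_k=\frac2A\operatorname{Re}\sum_{l=1}^m\frac{\ii^{k-1}\lambda_l\ee^{-kw_l}}{\cosh w_l}
 =\frac2A\Big[\sin\frac{\pi k}2\;\Omega_m(\varepsilon k)+O\big(\rho^{-1}\ee^{-c\varepsilon k}\big)\Big].
\end{equation}
Together with Theorem~\ref{entries}, this proves (i).

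Only odd $k$ contribute to the leading term of \eqref{alpha}, so a Riemann sum yields
\[
 \sum_{k\geq0}\alpha_k^2\sim\frac2{A\rho}\int_0^\infty\Omega_m^2\dd s.
\]
The error in Theorem~\ref{entries} and the single entry $E_{n,n}$ are both $o((A\rho)^{-1/2})$. Hence $\|r_n\|_V^2$ has the same asymptotics. Since $\prod_l(\omega^2+\zeta_l^2)=1+\omega^{2m}$, the odd extension of $\Omega_m$ has Fourier transform
\[
 -\ii\sum_{l=1}^m\frac{2\omega}{\omega^2+\zeta_l^2}=-\ii\,\frac{2m\,\omega^{2m-1}}{1+\omega^{2m}}.
\]
Plancherel's theorem and the beta integral give
\[
 \int_0^\infty\Omega_m^2\dd s=\frac{2m^2}\pi\int_0^\infty\frac{\omega^{4m-2}\dd\omega}{(1+\omega^{2m})^2}=\frac{2m-1}{2\sin(\pi/(2m))},
\]
which proves (ii).

For (iii), compare the leading coefficients of the polynomials $\varphi_j\ee^{x^2/2}$. This gives $x\varphi_n=-b_n\varphi_{n+1}$ modulo $\KK_n$, and
\[
 \llangle\varphi_{n+1}'+x\varphi_{n+1},\varphi_n\rrangle=-\frac{n+1}{b_n}.
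\]
Now $\llangle\varphi_{n+1}',\varphi_n\rrangle=E_{n,n+1}-b_n$. Moreover, \eqref{form} implies $\llangle xf,g\rrangle=\llangle f,xg\rrangle-2\langle f',g\rangle$ on $\KK$. Therefore
\begin{equation}\label{string}
 2b_n-\frac{n+1}{b_n}=E_{n,n+1}-2\langle\varphi_{n+1}',\varphi_n\rangle.
\end{equation}
The function $n/\sigma$ is bounded and tends to zero almost everywhere, so $[v,v]=o(1/n)$. By \eqref{close} and \eqref{equiv}, $\|\varphi_n\|_{\mathrm L_2}=o(n^{-1/2})$, while $\|\varphi_{n+1}'\|_{\mathrm L_2}\leq C$. By (i) and $\Omega_m(0)=m$, the right-hand side of \eqref{string} is $(m+o(1))\sqrt{2/n}$. It follows first that $b_n\sim\sqrt{n/2}$ and then, on multiplying \eqref{string} by $b_n$, that $2b_n^2-n-1\to m$.
\end{proof}

Theorem~\ref{profile} accounts for the computations of Iserles and Webb with quartic potentials. In column $n$ the two principal off-diagonal entries have size $\sqrt{n/2}$, and all the others are smaller by a factor $O(1/n)$.

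It also shows that a modest increase in bandwidth gains nothing. The first $k_n$ superdiagonals contribute $O(k_n/n)$ to $\|r_n\|_V^2$. By (ii), this is a vanishing fraction of the total whenever $k_n=o(n^{(m-1)/(2m)})$.

\subsection{Example: the quartic potentials}

For $V=x^4$ and for $V=x^4-2x$ alike,
\[
 \Omega_2(s)=2\ee^{-s/\sqrt2}\cos\frac s{\sqrt2},\qquad
 \|r_n\|_V^2\sim\frac{3\sqrt2}{(2n)^{3/4}},\qquad b_n^2=\frac{n+3}2+o(1).
\]
For each fixed odd $k\geq3$ we have $D_{n-k,n}\sim(-1)^{(k-1)/2}\sqrt{8/n}$, and the effective bandwidth of column $n$ is of order $n^{1/4}$. The asymptotics set in early. For $V=x^4$, direct orthogonalisation gives $b_0^2=2.1$, $b_1^2\approx2.03$ and $b_2^2\approx2.49$, against the predicted values $1.5$, $2$ and $2.5$.

\section{Conclusion}

The differential Lanczos theorem extends to Hamiltonian forms at the price of a remainder, and for a complete system the Schatten norms of that remainder are determined, up to constants, by the potential alone. The criterion $\beta\in\ell_p$ is both necessary and sufficient. It holds, for suitable $p$, for all four potentials with which almost-T-systems were first observed, and it fails for others as simple as $2+\cos x$. For polynomials we have found the exact order of the singular values and, with the Gaussian seed, the leading behaviour of the entries.

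Some questions remain. We have not characterised boundedness or compactness of $R$ itself, as opposed to its Hermitian part, because \eqref{macaev} fails at $p=\infty$. The asymptotics of Section~4 are proved only for the Gaussian seed, and it is natural to ask for which other seeds the profile $\Omega_m$ appears. Indefinite Hamiltonian forms lie outside our framework.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Aleksandrov, A.~B., Janson, S., Peller, V.~V. \& Rochberg, R. (2002), An interesting class of operators with unusual Schatten--von Neumann behavior, in {\em Function Spaces, Interpolation Theory and Related Topics,\/} de Gruyter, Berlin. arXiv:math/0103028.
\item Beckermann, B. \& Reichel, L. (2008), The Arnoldi process and GMRES for nearly symmetric matrices, {\em SIAM J. Matrix Anal. Appl.\/} {\bf 30}, 102--120.
\item Birman, M.~Sh. \& Solomyak, M.~Z. (1967), Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, {\em Mat. Sb.\/} {\bf 73}, 331--355.
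\item Davies, E.~B. \& Harrell, E.~M. (1987), Conformally flat Riemannian metrics, Schr\"odinger operators, and semiclassical approximation, {\em J. Differential Equations\/} {\bf 66}, 165--188.
\item Drma\v c, Z., Omladi\v c, M. \& Veseli\'c, K. (1994), On the perturbation of the Cholesky factorization, {\em SIAM J. Matrix Anal. Appl.\/} {\bf 15}, 1319--1332.
\item Eckhardt, J. \& Kostenko, A. (2021), Generalized indefinite strings with purely discrete spectrum, arXiv:2106.13138.
\item Engel, K.-J. \& Nagel, R. (2000), {\em One-Parameter Semigroups for Linear Evolution Equations,\/} Springer, New York.
\item Faber, V. \& Manteuffel, T. (1984), Necessary and sufficient conditions for the existence of a conjugate gradient method, {\em SIAM J. Numer. Anal.\/} {\bf 21}, 352--362.
\item Gohberg, I.~C. \& Krein, M.~G. (1970), {\em Theory and Applications of Volterra Operators in Hilbert Space,\/} Amer. Math. Soc., Providence, RI.
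\item Iserles, A. \& Webb, M. (2019), Orthogonal systems with a skew-symmetric differentiation matrix, {\em Found. Comput. Math.\/} {\bf 19}, 1191--1221.
\item Iserles, A. \& Webb, M. (2023), Sobolev-orthogonal systems with tridiagonal skew-Hermitian differentiation matrices, {\em Stud. Appl. Math.\/} {\bf 150}. arXiv:2206.07560.
\item Iserles, A. \& Webb, M. (2026), T-systems: a theory of orthonormal functions with a tridiagonal differentiation matrix, arXiv:2603.11628.
\item Kac, M., Murdock, W.~L. \& Szeg\H o, G. (1953), On the eigen-values of certain Hermitian forms, {\em J. Rational Mech. Anal.\/} {\bf 2}, 767--800.
\item Kwapie\'n, S. \& Pe\l czy\'nski, A. (1970), The main triangle projection in matrix spaces and its applications, {\em Studia Math.\/} {\bf 34}, 43--68.
\item Marcell\'an, F. \& Xu, Y. (2015), On Sobolev orthogonal polynomials, {\em Expo. Math.\/} {\bf 33}, 308--352.
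\item Maz'ya, V.~G. \& Verbitsky, I.~E. (2002), Boundedness and compactness criteria for the one-dimensional Schr\"odinger operator, in {\em Function Spaces, Interpolation Theory and Related Topics,\/} de Gruyter, Berlin.
\item Olver, F.~W.~J. (1974), {\em Asymptotics and Special Functions,\/} Academic Press, New York.
\end{list}

\end{document}
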